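# A Short Path to the Corners of the ROC Curve: Linear Classifiers under Extreme Cost Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier trained with a convex loss and a given ratio of misclassification costs may be best suited, at test time, to a very different ratio. Bach, Heckerman and Horvitz quantified this effect at extreme ratios, for the square and erf losses and for classes distributed as mixtures of Gaussians. We give a short proof of their expansions that treats both losses together. An exact change of variables makes the optimality condition regular at zero asymmetry. The implicit function theorem then yields the expansion of the classifier, together with the control of its derivative that is needed for the slope of the ROC curve. We obtain all four of their propositions for arbitrary nondegenerate mixtures, after correcting two printed formulas. In particular, for the erf loss the logarithm of the ROC slope scales as $(\log(1/\gamma))^2$ in the training asymmetry $\gamma$, rather than as $\log(1/\gamma)$.

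## 1 Introduction

Receiver Operating Characteristic (ROC) curves describe how a family of classifiers trades false positives against false negatives. One such family is obtained by retraining a linear classifier for each ratio of the two costs. Bach, Heckerman and Horvitz (2004) studied the ends of the resulting curve, where one kind of error is far more expensive than the other. Their main theoretical result, Propositions 1–4 of that report, gives the asymptotic form of the trained classifier and of the testing costs to which it corresponds. Jin et al. (2024) later used the same framework to compare losses under class imbalance.

The difficult case is the erf loss. The original argument computes the expected loss in closed form, applies normal tail estimates, and shows that the rescaled minimizers stay bounded. It then derives a softmax equation for their accumulation points, and computes the Hessian of an auxiliary function to show that this equation has one solution. Finally, it differentiates the resulting equivalents, a step that requires a further estimate on the derivatives of the remainders.

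In this paper, we work in the opposite direction: we solve the problem at zero asymmetry and continue the solution to small positive asymmetries. By convexity, the continued solution is the global minimum. We therefore need no closed form for the expected loss, no tail estimates, no a priori bounds and no accumulation points. The solution is continuously differentiable up to the corner, so the slope of the ROC curve follows from the chain rule.

Several ingredients come from earlier work. For the erf loss, our limit problem is the exponential tilting problem that Owen (2007) found for infinitely imbalanced logistic regression, and we use his convex objective to solve it. Glasserman and Li (2021) extended his theorem to a family of losses that does not include the erf loss. Both proofs first bound the minimizers and then pass to the limit. Goldman and Zhang (2022) linearize around Owen's limit once convergence is known. Our scaling is a version of the classical normalization of Gaussian extremes. Sei (2013) used that normalization to show that the probit model tends to an exponential family, leaving the convergence of estimators as a conjecture. Rescaling before applying the implicit function theorem is a standard device of perturbation theory. Our contribution is a parameterization in which this device proves all four propositions, and we assume no result from the papers above.

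In Section 2, we fix the setting. In Section 3, we state the expansions and list the corrections. The proofs are in Appendices A and B. Our comparisons refer to the 2004 report; we have not checked them against the journal version (Bach et al., 2006).

## 2 Problem overview

We classify points $x\in\mathbb R^d$ with labels $y\in\{-1,1\}$ by the sign of the score $s=w^\top x+b$. We write $p_\pm=P(y=\pm1)>0$, and $E_\pm$ for the expectation given $y=\pm1$.

### 2.1 Costs and loss functions

For a *training asymmetry* $\gamma\in(0,1)$ and a loss $\phi$, the training cost is $\gamma p_+E_+\phi(s)+(1-\gamma)p_-E_-\phi(-s)$. It is proportional to

$$J(w,b)=\rho\,E_+\phi(s)+E_-\phi(-s),\qquad \rho=\frac{\gamma p_+}{(1-\gamma)p_-}.$$

Let $\psi$ be the standard normal distribution function and $\psi'$ its density. We consider two losses:

- **square loss**: $\phi(s)=\frac12(s-1)^2$;
- **erf loss**: $\phi(s)=s\psi(s)-s+\psi'(s)$, whose derivative is $\psi(s)-1$.

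### 2.2 ROC analysis

The minimizer of $J$ has false positive rate $u(\gamma)=P(s\geqslant0\mid y=-1)$ and true positive rate $v(\gamma)=P(s\geqslant 0\mid y=1)$. The *testing asymmetry* $\beta(\gamma)$ is the value of $\beta$ for which the misclassification cost $\beta p_+(1-v)+(1-\beta)p_-u$ is stationary along the curve at $\gamma$. Equivalently,

$$\frac{p_-}{p_+}\left(\beta(\gamma)^{-1}-1\right)=\frac{dv/d\gamma}{du/d\gamma}.\tag{1}$$

## 3 Training and testing asymmetries

As in Bach et al. (2004), each class is a finite mixture $\sum_i\pi_\pm^i\,\mathcal N(\mu_\pm^i,\Sigma_\pm^i)$ with positive weights and positive definite covariance matrices. The class means and covariances are

$$\mu_\pm=\sum_i\pi^i_\pm\mu^i_\pm,\qquad \Sigma_\pm=\sum_i\pi_\pm^i\left[\Sigma_\pm^i+(\mu_\pm^i-\mu_\pm)(\mu_\pm^i-\mu_\pm)^\top\right],$$

and we set $m=\mu_+-\mu_-$. All expansions are for $\gamma\to0$. Exchanging the classes gives those for $\gamma\to1$.

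### 3.1 Optimal classifiers near zero asymmetry

For small $\gamma$, the cost $J$ has a unique minimizer $(w,b)$, which behaves as follows (see Appendix A for the proofs).

**Proposition 1 (square loss)** *The minimizer satisfies*

$$w=2\frac{p_+}{p_-}\gamma\,\Sigma_-^{-1}m+O(\gamma^2),\qquad b=-1+\frac{p_+}{p_-}\gamma\left[2-2\mu_-^\top\Sigma_-^{-1}m\right]+O(\gamma^2).$$

For positive weights $\xi_i$ summing to one, let $m_\xi=\mu_+-\sum_i\xi_i\mu_-^i$ and $\Sigma_\xi=\sum_i\xi_i\Sigma_-^i$, and define

$$H(\xi)=\sum_i\xi_i\log\frac{\xi_i}{\pi_-^i}+\frac12\,m_\xi^\top\Sigma_\xi^{-1}m_\xi .$$

This is the function $H$ of Bach et al. (2004), written without their normalization $\mu_+=0$.

**Proposition 2 (erf loss)** *The function $H$ is strictly convex and has a unique minimizer $\tilde\pi_-$, whose entries are positive. With $\tilde m=m_{\tilde\pi_-}$ and $\widetilde\Sigma_-=\Sigma_{\tilde\pi_-}$, the minimizer of $J$ satisfies*

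$$\begin{aligned}w&=(2\log(1/\gamma))^{-1/2}\,\widetilde\Sigma_-^{-1}\tilde m+o\big((\log(1/\gamma))^{-1/2}\big),\\ b&=-(2\log(1/\gamma))^{1/2}+o\big((\log(1/\gamma))^{1/2}\big).\end{aligned}$$

*Moreover, $\tilde m=0$ if and only if $m=0$.*

### 3.2 Testing asymmetries near zero

Let $\theta_0=\Sigma_-^{-1}m$ for the square loss and $\theta_0=\widetilde\Sigma_-^{-1}\tilde m$ for the erf loss. The testing asymmetry is governed by the largest component variance of each class along $\theta_0$,

$$\sigma_\pm^2=\max_i\ \theta_0^\top\Sigma_\pm^i\theta_0 .$$

We assume $m\neq0$. This is implicit in the original statements, whose denominators vanish otherwise. Both derivatives in Eq. (1) are then positive for small $\gamma$, and the following expansions hold (see Appendix B for the proof).

**Proposition 3 (square loss)** *If $m\ne0$, then*

$$\log\left(\frac{p_-}{p_+}\big(\beta(\gamma)^{-1}-1\big)\right)=\frac{p_-^2}{8p_+^2\gamma^2}\left(\frac1{\sigma_-^2}-\frac1{\sigma_+^2}\right)+o(1/\gamma^2).$$

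**Proposition 4 (erf loss)** *If $m\ne0$, then*

$$\log\left(\frac{p_-}{p_+}\big(\beta(\gamma)^{-1}-1\big)\right)=2\big(\log(1/\gamma)\big)^2\left(\frac1{\sigma_-^2}-\frac1{\sigma_+^2}\right)+o\Big(\big(\log(1/\gamma)\big)^2\Big).$$

For both losses, we recover the regimes described by Bach et al. (2004):

- If $\sigma_->\sigma_+$, the ROC slope tends to $0$ and $\beta(\gamma)\to1$. The curve leaves the origin below the diagonal, so these classifiers are dominated by random guessing.
- If $\sigma_-<\sigma_+$, then $\beta(\gamma)\to0$ faster than any power of $\gamma$. In particular, $\beta$ has zero derivative at $\gamma=0$.
- If $\sigma_-=\sigma_+$, the leading term vanishes and does not determine the regime.

### 3.3 Differences from the printed statements

The one substantial correction is in Proposition 4. The report has $\log(1/\gamma)$ without the square, in both the leading term and the remainder. That version is incompatible with its own Proposition 2.

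To see this, take $d=1$, with negative class $\mathcal N(0,1)$ and positive class $\mathcal N(1,4)$. By Proposition 2, the classifier thresholds $x$ at $\tau=-b/w\sim2\log(1/\gamma)$. The ROC slope is the ratio of the two densities at $\tau$, and its logarithm is

$$\frac{\tau^2}2-\frac{(\tau-1)^2}8-\log2\ \sim\ \frac32\big(\log(1/\gamma)\big)^2 .$$

This agrees with our statement, whereas the printed one gives $\frac32\log(1/\gamma)$.

There are three smaller points:

- *Intercept for the square loss*: the factor $\Sigma_-^{-1}$ in $b$ is missing from the printed Proposition 1, although it appears in Appendix A.1 of the report.
- *Dominant components*: the printed Propositions 3 and 4 leave these unspecified. Appendix B of the report takes those of smallest variance and excludes ties. The largest variances are the correct ones, and ties are allowed here.
- *Scale of the erf loss*: we use the scale under which the report derives its Proposition 2. Its Section 2.1 defines the loss as $2\phi(s/2)$, which doubles $(w,b)$ and leaves $u$, $v$ and $\beta$ unchanged.

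## 4 Conclusion

We have derived the extreme-asymmetry expansions of Bach, Heckerman and Horvitz from one change of variables and the implicit function theorem. For both losses, the trained classifier compares a convergent score with a threshold $T$ that tends to infinity. The logarithm of the ROC slope is then $\frac12T^2(\sigma_-^{-2}-\sigma_+^{-2})+o(T^2)$. At this order, the loss matters only through the limiting direction $\theta_0$ and the growth of $T$.

## A Proof of the expansions of optimal classifiers

### A.1 Continuation from zero asymmetry

Since $\phi''>0$ and the classes have densities, $J$ is strictly convex. Any stationary point is therefore its unique minimizer. Let $X=(1,x^\top)^\top$. Setting the gradient of $J$ to zero gives

$$E_-[F(s)X]=\rho\,E_+[(1-F(s))X],\tag{2}$$

where $F$ is given in the following table, along with the quantities used to rescale it.

| Loss | $F(s)$ | $\kappa$ | $r(\varepsilon)$ | $K_\varepsilon(z)$ | $K_0(z)$ |
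|---|---|---|---|---|---|
| square | $(1+s)/2$ | $1$ | $\varepsilon/2$ | $z$ | $z$ |
| erf | $\psi(s)$ | $2$ | $\varepsilon\,\psi'(1/\varepsilon)$ | $\int_{-\infty}^z e^{t-\varepsilon^2t^2/2}\,dt$ | $e^z$ |

For $\varepsilon>0$ and $T=\varepsilon^{-\kappa}$, we have the exact identity

$$F\big(\varepsilon(z-T)\big)=r(\varepsilon)\,K_\varepsilon(z).\tag{3}$$

For the square loss, both sides equal $\varepsilon z/2$. For the erf loss, integrate $\varepsilon\psi'(\varepsilon t-1/\varepsilon)=r(\varepsilon)e^{t-\varepsilon^2t^2/2}$ over $t\leqslant z$.

With $r(0)=0$, the function $r$ is $C^1$ on $\mathbb R$, and it maps $(0,\infty)$ onto itself with positive derivative. (For the erf loss, $r'(\varepsilon)=(1+\varepsilon^{-2})\psi'(1/\varepsilon)$, which tends to $0$ at $0$.) We may thus define $\varepsilon>0$ by $r(\varepsilon)=\rho$. Then $\varepsilon\to0$ as $\gamma\to0$, and $dT/d\gamma<0$. For the erf loss, this definition reads $2\log(1/\rho)=T+\log(2\pi T)$. Hence

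$$T\sim\frac{p_-}{2p_+\gamma}\quad\text{(square loss)},\qquad T\sim2\log(1/\gamma)\quad\text{(erf loss)}.\tag{4}$$

We now change variables to

$$w=\varepsilon\theta,\qquad b=\varepsilon(a-T),\tag{5}$$

so that $s=\varepsilon(z-T)$ with $z=a+\theta^\top x$. By Eq. (3), dividing Eq. (2) by $\rho$ gives

$$\Phi(\varepsilon,a,\theta):=E_-[K_\varepsilon(z)X]-E_+\big[(1-r(\varepsilon)K_\varepsilon(z))X\big]=0 .$$

The function $\Phi$ is defined for every real $\varepsilon$. At $\varepsilon=0$, the equation becomes

$$E_-[K_0(z)]=1,\qquad E_-[K_0(z)\,x]=\mu_+ .\tag{6}$$

**Lemma 1** *Suppose that $(a_0,\theta_0)$ solves Eq. (6). Then there is a $C^1$ function $\varepsilon\mapsto(a(\varepsilon),\theta(\varepsilon))$ on an open interval around $0$, equal to $(a_0,\theta_0)$ at $0$, such that Eq. (5) gives the unique minimizer of $J$ for all small $\varepsilon>0$.*

**Proof** We first check that $\Phi$ is $C^1$. For the square loss, it is a polynomial. For the erf loss, $K_\varepsilon(z)$ is $C^1$ in $(\varepsilon,z)$, with

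$$0<K_\varepsilon(z)\leqslant e^z,\qquad 0<\partial_zK_\varepsilon(z)\leqslant e^z,\qquad|\partial_\varepsilon K_\varepsilon(z)|\leqslant|\varepsilon|\int_{-\infty}^zt^2e^t\,dt=|\varepsilon|(z^2-2z+2)e^z .$$

On any bounded set of parameters $(\varepsilon,a,\theta)$, the integrands in $\Phi$ and their first derivatives are therefore bounded by $Ce^{C\|x\|}$ for some $C$. This bound is integrable under a Gaussian mixture, so $\Phi$ is $C^1$ by dominated convergence.

The Jacobian of $\Phi$ with respect to $(a,\theta)$ at $(0,a_0,\theta_0)$ is $E_-[K_0'(z)XX^\top]$. It is positive definite, because $K_0'>0$ and the negative class has a density. The implicit function theorem gives a $C^1$ solution of $\Phi(\varepsilon,a(\varepsilon),\theta(\varepsilon))=0$ through $(a_0,\theta_0)$. For $\varepsilon>0$, the corresponding $(w,b)$ satisfies Eq. (2), so it is the unique minimizer. ∎

It remains to solve Eq. (6) for each loss.

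### A.2 Square loss. Proof of Proposition 1.

With $K_0(z)=z$, Eq. (6) is equivalent to $a+\theta^\top\mu_-=1$ and $\mu_-+\Sigma_-\theta=\mu_+$. Its solution is $\theta_0=\Sigma_-^{-1}m$, $a_0=1-\mu_-^\top\Sigma_-^{-1}m$. Lemma 1 gives

$$w=\varepsilon\theta_0+O(\varepsilon^2),\qquad b=-1+\varepsilon a_0+O(\varepsilon^2),$$

and $\varepsilon=2\rho=2\gamma p_+/p_-+O(\gamma^2)$. ∎

### A.3 Erf loss. Proof of Proposition 2.

With $K_0(z)=e^z$, Eq. (6) is equivalent to $a=-\log E_-e^{\theta^\top x}$ and $\nabla Z(\theta)=0$, where

$$Z(\theta)=E_-e^{\theta^\top(x-\mu_+)}=\sum_i\pi_-^ie^{q_i(\theta)},\qquad q_i(\theta)=\theta^\top(\mu_-^i-\mu_+)+\tfrac12\theta^\top\Sigma_-^i\theta .$$

Each $q_i$ is strictly convex and tends to $+\infty$ at infinity, so the same is true of $Z$. Let $\theta_0$ be the unique minimizer of $Z$, and define

$$\tilde\pi_-^i=\pi_-^ie^{q_i(\theta_0)}/Z(\theta_0).$$

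These weights are positive and sum to one. The equation $\nabla Z(\theta_0)=0$ reads $\sum_i\tilde\pi_-^i(\mu_-^i-\mu_++\Sigma_-^i\theta_0)=0$, that is, $\theta_0=\widetilde\Sigma_-^{-1}\tilde m$. Since $\varepsilon=T^{-1/2}$, Lemma 1 gives

$$w=T^{-1/2}(\theta_0+o(1)),\qquad b=-T^{1/2}+O(T^{-1/2}),$$

and Eq. (4) turns these into the stated expansions. Also, $\tilde m=0$ exactly when $\theta_0=0$, which happens exactly when $\nabla Z(0)=-m$ vanishes.

**Characterization of the weights** We finally check that $\tilde\pi_-$ minimizes $H$. We have $-\sum_i\xi_iq_i(\theta)=\theta^\top m_\xi-\frac12\theta^\top\Sigma_\xi\theta$, which is largest at $\theta=\Sigma_\xi^{-1}m_\xi$. Therefore

$$H(\xi)=\sum_i\xi_i\log\frac{\xi_i}{\pi_-^i}+\max_\theta\Big\{-\sum_i\xi_iq_i(\theta)\Big\}.$$

This is a strictly convex function plus a maximum of linear functions, so it is strictly convex. Choosing $\theta=\theta_0$ and using the nonnegativity of relative entropy, we get

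$$H(\xi)\geqslant\sum_i\xi_i\log\frac{\xi_i}{\tilde\pi_-^i}-\log Z(\theta_0)\geqslant-\log Z(\theta_0).$$

Both inequalities are equalities at $\xi=\tilde\pi_-$, which is thus the unique minimizer. ∎

## B Proof of the expansions of testing asymmetries

We treat both losses together. Since $m\neq0$, we have $\theta_0\neq0$. By Lemma 1, the trained classifier predicts the positive label when $a(\varepsilon)+\theta(\varepsilon)^\top x\geqslant T$. Under one component $\mathcal N(\mu,\Sigma)$, this event has probability $\psi(-Th(\varepsilon))$, where

$$h(\varepsilon)=\frac{1-\varepsilon^\kappa\big(a(\varepsilon)+\theta(\varepsilon)^\top\mu\big)}{\big(\theta(\varepsilon)^\top\Sigma\,\theta(\varepsilon)\big)^{1/2}} .$$

The function $h$ is $C^1$ around $0$, with $h(0)=(\theta_0^\top\Sigma\theta_0)^{-1/2}>0$. In particular, $u$ and $v$ tend to $0$. Since $T\,d\varepsilon/dT=-\varepsilon/\kappa$, the chain rule gives

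$$-\frac{d}{dT}\,\psi(-Th(\varepsilon))=\Big(h(\varepsilon)-\frac\varepsilon\kappa h'(\varepsilon)\Big)\,\psi'(Th(\varepsilon))=\exp\left(-\frac{T^2}{2\,\theta_0^\top\Sigma\theta_0}+o(T^2)\right),$$

where the last equality holds because the prefactor tends to $h(0)>0$.

We now sum over the components of each class with their mixing weights. The terms are positive and finite in number, so the largest variance determines the exponent:

$$-\frac{du}{dT}=\exp\left(-\frac{T^2}{2\sigma_-^2}+o(T^2)\right),\qquad-\frac{dv}{dT}=\exp\left(-\frac{T^2}{2\sigma_+^2}+o(T^2)\right).$$

As $dT/d\gamma<0$, both $du/d\gamma$ and $dv/d\gamma$ are positive for small $\gamma$, and

$$\log\frac{dv/d\gamma}{du/d\gamma}=\frac{T^2}2\left(\frac1{\sigma_-^2}-\frac1{\sigma_+^2}\right)+o(T^2).$$

Combining this with Eq. (1) and the two equivalents of $T$ in Eq. (4) proves Propositions 3 and 4. ∎
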